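# Guiding Random Search without Learning the Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy derivative-free optimization of a function of $d$ variables that varies only along a latent nonlinear manifold of dimension $n\ll d$. If the manifold is known, random search finds an $\epsilon$-stationary point with $O(n^2\epsilon^{-6})$ evaluations. For an unknown manifold, the existing guarantee requires a correct parametric model and exact nonconvex fitting, and it loses a factor $d^{3/2}$. We show that a bound $\kappa$ on the curvature can replace the model. We give a method that uses
$$O\left(n^2\epsilon^{-6}+\kappa^3d^2\epsilon^{-3}\right)$$
evaluations, so its leading term is that of a method that knows the manifold. It samples isotropic directions, takes $O(d)$ time per evaluation, and never estimates a tangent space. We prove matching lower bounds for both terms in high dimension. In that regime, no way of learning the manifold improves the worst-case sample complexity by more than a constant factor.

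## 1 Introduction

Many objectives in control and design can only be evaluated, and the evaluations are noisy. Random search is a standard tool for such problems. Its weakness is dimensionality: the usual analysis asks for $O(d^2\epsilon^{-6})$ evaluations to reach gradient norm $\epsilon$ in $\mathbb R^d$.

Sener & Koltun (2020) proposed to exploit nonlinear latent structure. If $f=g\circ r$ with $r:\mathbb R^d\to\mathbb R^n$, the gradient lies in an $n$-dimensional tangent space that moves with the iterate. Searching in this space costs $O(n^2\epsilon^{-6})$ evaluations. Since $r$ is unknown, they fit it online. Their guarantee assumes that $g$ and $r$ belong to known parametric families and that each fitting problem is solved exactly. Its leading term corresponds to $O(d^{3/2}n^2\epsilon^{-6})$ evaluations. This leaves a basic question. *How much does it cost not to know the manifold, and does an optimal method have to learn it?*

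We answer this question for manifolds whose tangent spaces turn at a bounded rate $\kappa$. No parametric family is assumed. For smoothness $\mu$ and value scale $\Omega$, we establish the sample complexity
$$
\Omega^3\left(\frac{\mu^3n^2}{\epsilon^6}+\frac{\kappa^3d^2}{\epsilon^3}\right). \tag{1}
$$
The upper bound holds for all $n\le d$. Each term is also a lower bound, without logarithmic loss, once the dimension appearing in it is large enough. The problem therefore behaves as if its dimension were $n+(\epsilon\kappa/\mu)^{3/2}d$. In particular, for fixed problem parameters, the known-manifold rate is attained for all sufficiently small $\epsilon$.

Our method combines two isotropic searches. A fine search explores around the iterate, using an update under which noise does not accumulate. A coarser search then transfers this progress to the iterate. The manifold appears only in the analysis.

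## 2 Preliminaries

We minimize $f(x)=\mathbb E_\xi F(x,\xi)$ over $\mathbb R^d$, starting from $0$. A query at $x$ returns $F(x,\xi)$ with a fresh independent $\xi$. The goal is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. Norms are Euclidean or operator norms. We make three assumptions.

- **Smoothness:** $\nabla f$ is $\mu$-Lipschitz.
- **Manifold:** There is an unknown matrix field $U:\mathbb R^d\to\mathbb R^{d\times n'}$, with $n'\le n$ orthonormal columns, such that $\nabla f(x)$ lies in the column space of $U(x)$ and $\|U(x)-U(y)\|\le\kappa\|x-y\|$. We call $U$ the *frame*.
- **Scale:** $f(0)-\inf f\le\Omega$, and $|F(x,\xi)-F(y,\xi')|\le\Omega(1+\kappa\|x-y\|)$ for all $x,y,\xi,\xi'$.

For $f=g\circ r$, the frame is the orthonormalized Jacobian of $r$, which is the matrix that Sener & Koltun (2020) learn. It is Lipschitz whenever the Jacobian is Lipschitz and its singular values are bounded away from zero. The scale assumption holds for every oracle with $|F|\le\Omega/2$, and it also permits linear growth.

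Throughout, $Z\sim\mathcal N(0,I_d)$, and $f_\rho(y)=\mathbb Ef(y+\rho Z)$ is the function smoothed at *radius* $\rho$. We fix a sufficiently small absolute constant $c>0$.

We describe the algorithms in *normalized units*. Let $\epsilon'=\epsilon/C_0$ for a large absolute constant $C_0\ge1/c$, and replace $F(x,\xi)$ by $(\mu/\epsilon'^2)F(\epsilon'x/\mu,\xi)$. This replaces $\kappa$ by $\epsilon'\kappa/\mu$ and $\Omega$ by $\mu\Omega/\epsilon'^2$. If $\epsilon\le\min\{\kappa\Omega,\mu/\kappa\}$, the new parameters satisfy
$$
\mu=1,\qquad \kappa\le1,\qquad \kappa\Omega\ge1/c, \tag{2}
$$
and it suffices to bound $\mathbb E\|\nabla f(\hat x)\|^2$ by an absolute constant.

## 3 Random Search over an Unknown Manifold

We access the function through one procedure, which uses an antithetic pair of queries to choose the sign of a Gaussian vector.

> **Procedure** $\mathrm{Direction}(y,\rho)$
> 1. Sample $Z$. If $\|Z\|>\sqrt d/(2c)$, return $Z$.
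> 2. Query $Y=\big(F(y+\rho Z,\xi)-F(y-\rho Z,\xi')\big)/(2\Omega)$.
> 3. Return $-Z$ with probability $(1+Y)/2$, and $Z$ otherwise.

Our radii satisfy $\kappa\rho\sqrt d\le c$, so $|Y|\le1$.

### 3.1 Warm-up: A Single Search Radius

> **Algorithm 1: Random Search**
> 1. Set $x=0$ and $\rho=c/\sqrt{n+\kappa^2d}$.
> 2. Repeat $\lceil\Omega^3(n+\kappa d)/\rho^2\rceil$ times: $\;x\leftarrow x+\frac{\rho}{\Omega(n+\kappa d)}\mathrm{Direction}(x,\rho)$.
> 3. Return $y+\rho Z$, where $y$ is uniform among the points passed to $\mathrm{Direction}$.

Ordinary random search already benefits from the manifold. The proof is in Appendix A.2.

**Proposition 1.** *Let $0<\epsilon\le\min\{\kappa\Omega,\mu/\kappa\}$. Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ with*
$$
O\left(\Omega^3\left(\frac{\mu^3n^2}{\epsilon^6}+\frac{\mu^2\kappa nd}{\epsilon^5}+\frac{\kappa^3d^2}{\epsilon^3}\right)\right)\text{ queries.}
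$$

When the first and last terms are equal, the middle term exceeds them by a factor $(d/n)^{1/3}$. It arises as follows, in normalized units. Resolving a stationary point calls for a radius of at most $1/\sqrt n$, where the signal is weak. The steps are therefore noisy in all $d$ coordinates. Curvature turns noise of variance $v$ per coordinate into a drift of up to $\kappa dv$ along the manifold, and suppressing this drift takes many queries. A larger radius gives a stronger signal, but it only sees a blurred objective.

### 3.2 Joint Search at Two Radii

To remove the middle term, we maintain an iterate $x$ and an offset $\zeta$, and work with
$$
\Psi(x,\zeta,\varphi)=\mathbb E_Z\,f\big(x+s\cos\varphi\;\zeta+s\sin\varphi\;Z\big),
$$
where $s$ is a coarse radius. For small $\varphi$, this is a finely smoothed objective near $x+s\zeta$. For $\varphi=\pi/2$, it equals $f_s(x)$.

Each epoch has two phases. *Exploration* fixes a small $\varphi$ and optimizes over $\zeta$. In the absence of signal its update preserves the Gaussian law of $\zeta$, which cancels the drift. *Consolidation* raises $\varphi$ slowly to $\pi/2$, replacing $\zeta$ by fresh noise. Meanwhile, random search over $x$ retains the decrease that exploration found.

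The assumptions remain true when $n$ and $\kappa$ are increased, and $n$ need not be an integer. In normalized units, we first replace $\kappa$ by $\max\{\kappa,(n/d)^{2/3}\}$ and then replace $n$ by $\kappa^{3/2}d$. This preserves (2), and the new $n^2$ is the larger of the old $n^2$ and $\kappa^3d^2$. We set
$$
s=\frac{c}{\kappa\sqrt d},\quad \sin\varphi_0=\frac{\kappa^{1/4}}2,\quad \delta=s\sin\varphi_0=\frac c{2\sqrt n},\quad h=\frac{\delta}{\Omega n},\quad \tan\omega=\frac h{s\cos\varphi_0},
$$
$$
Q=\frac{\Omega^2n^2}{\sqrt\kappa},\quad N_1=\lceil cQ\rceil,\quad N_2=\lceil Q/c\rceil,\quad \varphi_j=\varphi_0+\frac j{N_2}\Big(\frac\pi2-\varphi_0\Big),\quad h_j=\frac{s\sin\varphi_j}{\Omega(n+\kappa d)}.
$$

> **Algorithm 2: Two-Scale Random Search**
>
> Set $x=0$. Repeat for $\lceil\Omega\sqrt\kappa\rceil$ epochs:
> 1. Sample $\zeta\sim\mathcal N(0,I_d)$.
> 2. *Explore.* Repeat $N_1$ times: $\;\zeta\leftarrow\cos\omega\;\zeta+\sin\omega\;\mathrm{Direction}(x+s\cos\varphi_0\,\zeta,\ \delta)$.
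> 3. *Consolidate.* For $j=0,\dots,N_2-1$: $\;x\leftarrow x+h_j\,\mathrm{Direction}(x+s\cos\varphi_j\,\zeta,\ s\sin\varphi_j)$.
>
> Return $y+\delta Z$, where $y$ is uniform among all points passed to $\mathrm{Direction}$ in step 2.

**Theorem 1.** *Let $1\le n\le d$ and $0<\epsilon\le\min\{\kappa\Omega,\mu/\kappa\}$. Algorithm 2 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ with at most*
$$
C\,\Omega^3\left(\frac{\mu^3n^2}{\epsilon^6}+\frac{\kappa^3d^2}{\epsilon^3}\right)
$$
*queries, where $C$ is an absolute constant.*

*Proof sketch.* The full proof is in Appendix A.3. Up to a small error, each search step lowers $\Psi$ in proportion to the squared smoothed gradient. The main loss comes from increasing $\varphi$. We bound $|\partial_\varphi\Psi|$ by the gradient norm times a speed, which is governed by the Gaussian divergence of the frame. This divergence is an $n$-dimensional sub-Gaussian vector. Its second moment is therefore controlled by $n$ and the relative entropy of $\zeta$, and that entropy is proportional to the decrease gained in exploration. A transport inequality handles the dependence between $x$ and $\zeta$ during consolidation. The losses add up to a small fraction of the gains, and $f_s(x)$ telescopes over the epochs. ∎

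### 3.3 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $1\le n\le d$ be integers and $0<\epsilon\le\min\{\kappa\Omega/C,\mu/\kappa\}$. Suppose an adaptive randomized algorithm makes at most $N$ queries and achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every problem that satisfies the three assumptions.*

1. *If $d\ge C(\kappa\Omega/\epsilon)\log(2d)$, then $N\ge\Omega^3\kappa^3d^2/(C\epsilon^3)$. This holds even for $n=1$.*
2. *If $n\ge C(\mu\Omega/\epsilon^2)\log(2n)$, then $N\ge\Omega^3\mu^3n^2/(C\epsilon^6)$. This holds even if the frame is known.*

*Proof sketch.* Appendix A.4 constructs a function $g\circ r$ with scalar $r$ and $M$ consecutive stages. Each stage hides a new direction in the same block of $d/2$ coordinates, and finding it takes order $M^2d^2$ queries. At length scale $1/\kappa$, the function has a $\kappa$-Lipschitz one-column frame and $M\asymp\kappa\Omega/\epsilon$. At length scale $\epsilon/\mu$, built in $n$ known coordinates, it has $M\asymp\mu\Omega/\epsilon^2$. ∎

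When both conditions hold, (1) is the minimax sample complexity. Under the first condition alone, the known-manifold bound $\Omega^3\mu^3n^2\epsilon^{-6}$ is attainable up to constants if and only if $d=O\big(n(\mu/(\epsilon\kappa))^{3/2}\big)$.

## 4 Implementation Details and Limitations

**Computational complexity.** Algorithm 2 uses $O(d)$ memory and $O(d)$ operations per query. The index of the output can be drawn in advance. The parameters $n$ and $\kappa$ enter only through an upper bound on $n+(\epsilon\kappa/\mu)^{3/2}d$.

**Assumptions.** Bounded curvature and parametric representability do not imply each other. For example, the Jacobian of a ReLU network is generally discontinuous. Theorem 2 does not exclude gains from a correct parametric model. Our results concern independent noise on the scale of the function values. They do not give the optimal rates for exact values or reusable random seeds.

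**Range of the lower bound.** We do not show that the first term of (1) is optimal for small $n$. The hard functions grow linearly at infinity, so the lower bound is not proved for the subclass of globally bounded oracles. Constants are not optimized, and we report no experiments.

## 5 Related Work

**Derivative-free optimization.** We use the smoothing approach of Flaxman et al. (2005) and Nesterov & Spokoiny (2017). Shamir (2013) proved quadratic dependence on dimension for noisy convex problems, by a coordinatewise information argument that we also use. Our lower bound builds on the chain idea of Carmon et al. (2020). Its closest predecessor is Xia & Yuan (2026), who gate a chain by estimation problems in a separate workspace and analyze it by simulating prefixes. Our construction has the same architecture. Their lower bounds are of order $d\epsilon^{-4}$ for reusable samples and $d\epsilon^{-2}$ for exact values.

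**Adaptive random search.** Maheswaranathan et al. (2019) and Choromanski et al. (2019) adapt the search to linear subspaces. In Bayesian optimization, such subspaces are learned (Djolonga et al., 2013) or replaced by random embeddings (Wang et al., 2016). The nonlinear setting and the known-manifold benchmark are due to Sener & Koltun (2020).

**Adaptation without learning.** Isotropic search is known to adapt to latent linear structure (Golovin et al., 2020; El Bakkali et al., 2026) and to a small Hessian trace (Yue et al., 2023; Malladi et al., 2023). Peng et al. (2026) prove matching bounds under a trace condition for exact values. Proposition 1 belongs to this line of work. The closest noisy result is that of Akiyama (2026), whose leading term is $O(H^3\epsilon^{-6})$ when the Hessian has trace norm at most $H$ everywhere. For an $L$-Lipschitz function, our assumptions give only $H=O(\mu n+\kappa Ld)$. That bound is thus cubic in $n$ and retains $d^3$ in the $\epsilon^{-6}$ term.

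**Gaussian methods.** Our exploration update is the preconditioned Crank–Nicolson move (Cotter et al., 2013). An inner search tethered to an outer iterate appears in Entropy-SGD (Chaudhari et al., 2017). The rotation in $\Psi$ is the Maurey–Pisier interpolation (Pisier, 1986). Lemma 5 uses a standard Gaussian change of variables (Üstünel & Zakai, 2000).

## 6 Conclusion

On a latent manifold of bounded curvature, two coupled isotropic searches attain the known-manifold rate up to an additional $O(\kappa^3d^2\epsilon^{-3})$ queries. In high dimension both terms are unavoidable, including for methods that learn the manifold.

## A Proofs

The symbols $C$ and $\lesssim$ denote absolute constants that do not depend on $c$. The notation $O_c$ allows dependence on $c$. We write $\partial V$ for a Jacobian, $\Delta$ for the Laplacian, and $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$. The divergence of a matrix field is taken column by column. $\mathrm{KL}(w)$ is the relative entropy of the law of $w$ with respect to $\mathcal N(0,I_d)$. The standard inequalities we use are stated in Section A.5.

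Sections A.1–A.3 use the normalized units (2).

### A.1 Preliminary Results on Smoothed Functions

Call $\rho>0$ *admissible* if
$$\kappa\rho\sqrt d\le c,\qquad \kappa\rho^2n\le c,\qquad \rho^2n\le d.$$
Any radius below an admissible one is admissible. The radius of Algorithm 1 is admissible. So is $s$, because $s^2n=c^2/\sqrt\kappa=c^2(d/n)^{1/3}$.

Let $U_\rho(y)=\mathbb EU(y+\rho Z)$ and $G=G(y,\rho)=(1+\|\nabla f_\rho(y)\|^2)^{1/2}$. Smoothness gives
$$
|G(y,\rho)-G(y',\rho')|\le\|y-y'\|+|\rho-\rho'|\sqrt d. \tag{3}
$$

**Lemma 1.** *Let $\rho$ be admissible, $p\ge0$, and $q\in\mathbb R^d$. At every point $y$:*

(a) $\mathbb E\|\nabla f(y+\rho Z)\|^2\lesssim G^2+\rho^2n$.

(b) $|p\Delta f_\rho-q^\top\nabla f_\rho|\lesssim G\big(\|p\operatorname{div}U_\rho-U_\rho^\top q\|+np+\kappa\rho^2n\|q\|\big)$.

(c) $|\Delta f_\rho|\lesssim(n+\kappa d)G$.

*Proof.* Let $\gamma=U^\top\nabla f$. Then $\nabla f=U\gamma$ and $\|\partial\gamma\|\le1+\kappa\|\gamma\|$ almost everywhere. Evaluate $U$ and $\gamma$ at $y+\rho Z$, and put $\bar\gamma=\mathbb E\gamma$. The Poincaré inequality gives
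$$\operatorname{Var}\gamma\le2\rho^2n\big(1+\kappa^2\|\bar\gamma\|^2+\kappa^2\operatorname{Var}\gamma\big).$$
Since $2\kappa^2\rho^2n\le1/2$, we obtain
$$
\operatorname{Var}\gamma\le4\rho^2n(1+\kappa^2\|\bar\gamma\|^2). \tag{4}
$$

Next, write $\nabla f_\rho=U_\rho\bar\gamma+\mathbb E(U-U_\rho)(\gamma-\bar\gamma)$. For every unit vector $a\in\mathbb R^d$, we have $\operatorname{Var}(U^\top a)\le\kappa^2\rho^2n$. By Cauchy–Schwarz and (4), the second term has norm at most $2c(1+\|\bar\gamma\|)$. Also $\|U_\rho(y)-U(y)\|\le c$, so the first term has norm at least $(1-c)\|\bar\gamma\|$. Hence $\|\bar\gamma\|\lesssim G$. With (4), this proves (a) and shows that $\operatorname{Var}\gamma\lesssim\rho^2nG^2$.

For (b), let $V=U^\top(pZ/\rho-q)$. Gaussian integration by parts gives
$$p\Delta f_\rho-q^\top\nabla f_\rho=\mathbb E\gamma^\top V,\qquad \mathbb EV=p\operatorname{div}U_\rho-U_\rho^\top q.$$
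The Jacobian of $V$ with respect to $Z$ has norm at most $(p/\rho)(1+\kappa\rho\|Z\|)+\kappa\rho\|q\|$. Thus $\sqrt{\operatorname{Var}V}\lesssim\sqrt n\,(p/\rho+\kappa\rho\|q\|)$. Now use
$$|\mathbb E\gamma^\top V|\le\|\bar\gamma\|\|\mathbb EV\|+\sqrt{\operatorname{Var}\gamma\operatorname{Var}V}.$$

For (c), take $p=1$ and $q=0$, and note that $\|\operatorname{div}U_\rho\|\le\kappa d$. ∎

### A.2 Sample Complexity of Random Search

**Lemma 2.** *Let $\rho$ be admissible, $w=\mathrm{Direction}(y,\rho)$, $0<h\le\rho/2$, and $\eta=h\rho/\Omega$. Then $\|w\|$ has the law of $\|Z\|$, and:*

(a) $\mathbb Ef_{\sqrt{\rho^2-h^2}}(y+hw)\le f_\rho(y)-\eta G^2/2+\eta$.

(b) $\mathrm{KL}(w)\le\min\{1,\ C\rho^2(G^2+\rho^2n)/\Omega^2\}$.

(c) $\|\mathbb Ew\|\lesssim\rho G/\Omega$.

(d) *If $h=\rho/(\Omega(n+\kappa d))$, then* $\mathbb Ef_\rho(y+hw)\le f_\rho(y)-\eta G^2/4+C\eta$.

*Proof.* The procedure returns $\pm Z$, which gives the claim about $\|w\|$. Let $S(z)=(f(y+\rho z)-f(y-\rho z))/2$ and $\mathcal B=\{\|z\|\le\sqrt d/(2c)\}$. Relative to the Gaussian law, $w$ has density $1-S\mathbf 1_{\mathcal B}/\Omega$. By the Poincaré inequality and Lemma 1(a),
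$$\|S\|_{L^2}^2\le\operatorname{Var}f(y+\rho Z)\lesssim\rho^2(G^2+\rho^2n)\lesssim\rho^2dG^2.$$
Part (b) follows because relative entropy is at most the $\chi^2$ divergence and $|S|\le\Omega$ on $\mathcal B$.

Gaussian concentration gives $\tau:=2\,\mathbb P(Z\notin\mathcal B)^{1/4}\le c/d$. We have $\mathbb E[SZ]=\rho\nabla f_\rho(y)$. Hölder's inequality, applied in each unit direction, gives $\|\mathbb E[SZ\mathbf 1_{\mathcal B^c}]\|\le\tau\|S\|_{L^2}$. This proves (c).

For (a), let $t=h/\rho$ and let $T_t$ be the Gaussian noise operator. The function $S\mathbf 1_{\mathcal B}$ is odd, so
$$\mathbb Ef_{\sqrt{\rho^2-h^2}}(y+hw)=f_\rho(y)-\mathbb E[\mathbf 1_{\mathcal B}\,S\,T_tS]/\Omega.$$
Every term in the Hermite expansion of $\mathbb E[S\,T_tS]$ is nonnegative, and the linear term equals $t\rho^2(G^2-1)$. By Hölder's inequality and hypercontractivity,
$$|\mathbb E[\mathbf 1_{\mathcal B^c}S\,T_tS]|\le\tau t\|S\|_{L^2}^2\le Cc\,t\rho^2G^2.$$
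Since $\eta=t\rho^2/\Omega$, part (a) follows for small $c$.

For (d), note that $h^2(n+\kappa d)=\eta$ and $h\sqrt d\le c/(\kappa\Omega)\le1$. We have $\partial_vf_{\sqrt v}=\frac12\Delta f_{\sqrt v}$. By Lemma 1(c) and (3), raising the radius in (a) back to $\rho$ costs at most $C\eta G\le\eta G^2/4+C'\eta$ in expectation. ∎

**Proof of Proposition 1.** The scale assumption gives
$$
f_\rho(0)-\inf f\le3\Omega\quad\text{for every admissible }\rho. \tag{5}
$$
Algorithm 1 takes $\lceil\Omega/\eta\rceil$ steps of the form in Lemma 2(d). Summing that inequality shows that the average of $\mathbb EG^2$ is $O(1)$. Since $\rho^2n\le1$, Lemma 1(a) gives $\mathbb E\|\nabla f(\hat x)\|^2=O(1)$. The number of queries is
$$O_c\big(\Omega^3(n+\kappa d)(n+\kappa^2d)\big)=O_c\big(\Omega^3(n^2+\kappa nd+\kappa^3d^2)\big).$$
Undoing the normalization proves the claim. ∎

### A.3 Proof of Theorem 1

We now have $n=\kappa^{3/2}d\le\kappa d$. Put $\lambda=s^2n=c^2/\sqrt\kappa$. We first bound the cost of changing $\varphi$, then analyze the two phases, and finally sum over the epochs.

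#### A.3.1 Cost of the Rotation

For a state $(x,\zeta,\varphi)$ with $0<\varphi\le\pi/2$, write $y=x+s\cos\varphi\,\zeta$ and $\rho=s\sin\varphi$, so that $\Psi=f_\rho(y)$. Define
$$
D=U_\rho(y)^\top\zeta-s\cos\varphi\operatorname{div}U_\rho(y),\qquad e(\zeta)=(\|\zeta\|-\sqrt d)_+,\qquad R=\lambda+s\|D\|+s\,e(\zeta).
$$

**Lemma 3.**

(a) $|\partial_\varphi\Psi|\lesssim\sin\varphi\cdot G\cdot R$.

(b) *If $x$ and $\varphi$ are fixed and $\mathrm{KL}(\zeta)\le k$, then $\mathbb ER^2\lesssim\lambda^2+\lambda+s^2k$ and $\mathbb E\|\zeta\|^2\lesssim d+k$.*

(c) $R(x,\zeta,\varphi)\le3R(x',\zeta,\varphi)+2c\|x-x'\|/\sin\varphi$.

*Proof.* (a) We have $\partial_\varphi\Psi=\sin\varphi\,(s^2\cos\varphi\,\Delta f_\rho-s\zeta^\top\nabla f_\rho)$. Apply Lemma 1(b) with $p=s^2\cos\varphi$ and $q=s\zeta$. Its three terms are at most $s\|D\|$, $\lambda$, and $\kappa\lambda s(\sqrt d+e(\zeta))\le\lambda+s\,e(\zeta)$.

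(b) The field $u(\zeta)=U_\rho(x+s\cos\varphi\,\zeta)$ is smooth and has norm at most $1$. Its Lipschitz constant is at most $\kappa s\le d^{-1/2}$, and $D=u^\top\zeta-\operatorname{div}u$. Apply Lemma 5 in Section A.5.

(c) Integration by parts gives $D=\mathbb E_Z\,U(y+\rho Z)^\top(\zeta-\cot\varphi\,Z)$. Replacing $x$ by $x'$ therefore changes $sD$ by at most
$$\min\{\kappa\|x-x'\|,2\}\cdot s\big((1+\cot\varphi)\sqrt d+e(\zeta)\big)\le\frac{2c\|x-x'\|}{\sin\varphi}+2s\,e(\zeta).\qquad∎$$

#### A.3.2 Analysis of Exploration

Fix an epoch and condition on its initial iterate $x$. In the notation of Lemma 2, exploration has
$$\eta=\frac{\delta^2}{\Omega^2n}=\frac\lambda{4Q},\qquad \frac{h^2}{s^2}=\frac\eta\lambda,\qquad \frac{c\lambda}4\le N_1\eta\le\frac{c\lambda}2.$$
Consolidation has $\eta_j=\eta_*\sin^2\varphi_j$, where
$$\eta_*=\frac{s^2}{\Omega^2(n+\kappa d)}\in\Big[\frac\lambda{2Q},\frac\lambda Q\Big],\qquad \frac\lambda{2c}\le N_2\eta_*\le\frac{2\lambda}c.$$
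Let $G_{1,t}$ and $G_{2,j}$ be the values of $G$ at the calls to $\mathrm{Direction}$ in the two phases. Define
$$A_1=\sum_t\eta\,\mathbb EG_{1,t}^2,\qquad A_2=\sum_j\eta_j\,\mathbb EG_{2,j}^2,\qquad B=1+\lambda+A_1.$$
These are finite because all iterates have finite second moments.

If the exploration directions were independent standard Gaussians, every value of $\zeta$ would be standard Gaussian. The chain rule, data processing, and Lemma 2(b) with $\delta^2n\le1$ therefore give $\mathrm{KL}(\zeta)\le\min\{N_1,CnA_1\}$ at all times in the epoch. By Lemma 3(b), for every fixed $x'$ and $\varphi$,
$$
\mathbb ER(x',\zeta,\varphi)^2\lesssim\lambda B,\qquad s^2\,\mathbb E\|\zeta\|^2\lesssim s^2(d+N_1)\lesssim Q^2. \tag{6}
$$
The last inequality uses $s\sqrt d\le1/\kappa\le Q$ and $s^2\le\lambda\le Q$.

Consider one exploration step, with direction $w$ and new offset $\zeta^+$. Define $\varphi'<\varphi_0$ by $s\sin\varphi'=\sqrt{\delta^2-h^2}$. The choice of $\omega$ gives
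$$s\cos\varphi_0\,\zeta+hw=s\cos\varphi'\,\zeta^+.$$
Lemma 2(a) thus applies to the move from $\Psi(x,\zeta,\varphi_0)$ to $\Psi(x,\zeta^+,\varphi')$. It remains to rotate from $\varphi'$ back to $\varphi_0$, and
$$\int_{\varphi'}^{\varphi_0}\sin\varphi\,d\varphi\le\frac{h^2}{2s^2\cos\varphi_0}\le\frac\eta\lambda.$$

The following comparison holds in both phases. Let $\tilde h$ be the step length, either $h$ or $h_j$, so that $\tilde h\sqrt d\le1$. During a step and the rotation that follows it, $y$ moves by at most $\tilde h\|w\|+Cs\|\zeta\|/Q$, where $\zeta$ is the offset after the step. The radius moves by at most $\tilde h+Cs/Q$. By (3) and (6),
$$
\text{at each angle of the rotation, }\mathbb EG^2\text{ is at most }C\text{ times its value at the preceding call.} \tag{7}
$$

By Lemma 3(a), (6), (7), and Cauchy–Schwarz, the rotations in exploration have total expected cost at most
$$C\sum_t\frac\eta\lambda\sqrt{\mathbb EG_{1,t}^2}\sqrt{\lambda B}\le C\sqrt{\frac{N_1\eta}\lambda A_1B}\le C\sqrt c\,B.$$
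Initially $\mathbb E\Psi(x,\zeta,\varphi_0)=f_s(x)$. At the end of exploration, therefore,
$$
\mathbb E\Psi(x,\zeta,\varphi_0)\le f_s(x)-A_1/2+\lambda+C\sqrt c\,B. \tag{8}
$$

#### A.3.3 Analysis of Consolidation

The offset $\zeta$ now stays unchanged. Write $x_0=x$ and $x_{j+1}=x_j+h_jw_j$. By Lemma 2(d), the moves from $(x_j,\zeta,\varphi_j)$ to $(x_{j+1},\zeta,\varphi_j)$ change $\mathbb E\Psi$ by a total of at most
$$
-A_2/4+C\lambda/c. \tag{9}
$$

We cannot apply (6) at $x_{j+1}$, because this point depends on $\zeta$. We compare it with an independent Gaussian walk. Conditionally on the past, Talagrand's inequality and Lemma 2(b) let us couple $w_j$ with a standard Gaussian $w_j'$. Together with Lemma 2(c), this gives
$$
h_j^2\,\mathbb E\big[\|w_j-w_j'\|^2\mid\text{past}\big]\lesssim\eta_j^2(G_{2,j}^2+\lambda),\qquad h_j\big\|\mathbb E[w_j-w_j'\mid\text{past}]\big\|\lesssim\eta_jG_{2,j}.
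$$
Here the past includes $\zeta$ and all earlier pairs $(w_i,w_i')$. The $w_j'$ are consequently independent of one another and of $\zeta$. Thus (6) applies at $x_{j+1}'=x+\sum_{i\le j}h_iw_i'$.

Split $x_{j+1}-x'_{j+1}$ into the sum of the conditional means and a martingale. This yields
$$
\mathbb E\|x_{j+1}-x_{j+1}'\|^2\lesssim\Big(\sum_{i\le j}\eta_i\Big)A_2+\sum_{i\le j}\eta_i^2(\mathbb EG_{2,i}^2+\lambda)\lesssim N_2\eta_j(A_2+1). \tag{10}
$$
We used that $\eta_i$ is increasing and that $\eta_i\lambda\le\lambda^2/Q\le1$.

The interval $[\varphi_j,\varphi_{j+1}]$ has length at most $2/N_2\le\sin\varphi_0$, so $\sin\varphi\le2\sin\varphi_j$ on it. By Lemma 3(a,c), (6), (7), and (10), the expected cost of this rotation is at most
$$
\frac C{N_2}\sqrt{\mathbb EG_{2,j}^2}\Big(\sin\varphi_j\sqrt{\lambda B}+c\sqrt{N_2\eta_j(A_2+1)}\Big)
=C\sqrt{\frac{\eta_j\mathbb EG_{2,j}^2}{N_2}}\left(\sqrt{\frac{\lambda B}{N_2\eta_*}}+c\sqrt{A_2+1}\right).
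$$
By Cauchy–Schwarz, the sum over $j$ is at most
$$
C\sqrt{A_2}\Big(\sqrt{2cB}+c\sqrt{A_2+1}\Big)\lesssim\sqrt c\,(A_2+B). \tag{11}
$$

#### A.3.4 Summing over the Epochs

The epoch ends at $\varphi=\pi/2$, where $\Psi=f_s(x_{N_2})$. Add (8), (9), and (11). For sufficiently small $c$, the terms $C\sqrt c\,A_1$ and $C\sqrt c\,A_2$ are absorbed, and
$$\mathbb Ef_s(x_{N_2})\le f_s(x)-A_1/4+C(1+\lambda)/c.$$
Sum over the $K=\lceil\Omega\sqrt\kappa\rceil$ epochs and use (5). Since $N_1\eta\ge c^3/(4\sqrt\kappa)$, the average of $\mathbb EG^2$ over all exploration calls is at most
$$C\,\frac{\Omega/K+(1+\lambda)/c}{N_1\eta}=O_c(1).$$
Lemma 1(a) and $\delta^2n\le1$ give $\mathbb E\|\nabla f(\hat x)\|^2=O_c(1)$.

Since $\Omega\sqrt\kappa\ge1$, the number of queries is at most $2K(N_1+N_2)=O_c(\Omega^3n^2)$. Undoing the enlargement of $n$ and $\kappa$ gives $O_c(\Omega^3(n^2+\kappa^3d^2))$. Undoing the normalization, with $C_0$ large enough, proves Theorem 1. ∎

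### A.4 Proof of Theorem 2

The notation of this section is independent of that in Sections A.1–A.3.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ such that, for all integers $M\ge1$ and $d\ge C_1M\log(2d)$, there is a random problem on $\mathbb R^d$ with the following properties.*

(a) *The function $f$ is $C_1$-smooth and has a $C_1$-Lipschitz one-column frame. Moreover, $f(0)-\inf f\le C_1M$ and $|F(x,\xi)-F(x',\xi')|\le C_1(M+\|x-x'\|)$.*

(b) *Every algorithm with $N\le M^3d^2/C_1$ queries has $\|\nabla f(\hat x)\|\ge1/C_1$ with probability at least $1/2$.*

#### A.4.1 Construction

For a unit vector $u$, define
$$\ell_u(w)=\frac{u^\top w}{\sqrt{1+\|w\|^2}},\qquad E_u(w)=\frac{\|w\|^2}2-\ell_u(w).$$
The function $\ell_u$ and its first two derivatives are bounded by absolute constants. We claim that
$$
\ell_u\le\tfrac14\ \Rightarrow\ \|\nabla E_u\|\ge\tfrac14,\qquad\qquad \|\nabla E_u\|\le\tfrac18\ \Rightarrow\ E_u\le-\tfrac1{16}. \tag{12}
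$$
Let $b=\sqrt{1+\|w\|^2}$, so that $\|\nabla\ell_u\|\le1/b$. If $\|w\|\ge1$, then $\|\nabla E_u\|\ge1-2^{-1/2}>1/4$. Otherwise $b\le\sqrt2$ and $\ell_u^2\le1/2$. In this case, $\ell_u\le1/4$ gives $-u^\top\nabla E_u=(1-\ell_u^2)/b-b\ell_u\ge1/4$. This proves the first implication. Under the second hypothesis, we therefore have $\|w\|<1$, $\ell_u>1/4$, and $\|w\|^2-\ell_u/b^2=w^\top\nabla E_u\le1/8$. Hence $E_u\le1/16-\ell_u/2\le-1/16$.

Let $J=200M$, $k=\lfloor d/2\rfloor$, and $k'=\lceil C_2\log(2d)\rceil$, where $C_2$ is chosen below. Split $x$ into a block $z\in\mathbb R^k$, blocks $w_1,\dots,w_J\in\mathbb R^{k'}$, and at least one spare coordinate. This is possible for large $C_1$. Draw independent uniform vectors $u_i\in\{\pm k^{-1/2}\}^k$ and $v_i\in\{\pm k'^{-1/2}\}^{k'}$ for $i\le J$. Put $p_i=\ell_{u_i}(z)$ and $y_i=\ell_{v_i}(w_i)$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Define
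$$A_i(y)=\chi\Big(\sum_{j<i}\chi(y_j)\Big)\,\chi(4y_i).$$
On the support of $A_i$, we have $y_j>1/8$ for $j<i$ and $y_i\le1/16$. The supports are therefore disjoint. Since $\chi\ge0$ has bounded second derivative, $\chi'^2\lesssim\chi$. So $\sum_{j<i}\chi'(y_j)^2\lesssim1$ on the support of $A_i$. It follows that the gradient and Hessian of $A_i$ have norms bounded by an absolute constant.

Choose a small absolute constant $\beta>0$, and then a much smaller $\theta>0$. Let $\psi$ be smooth, with $\psi(t)=t$ on $[-\theta,\theta]$, $\psi=0$ outside $[-2\theta,2\theta]$, and $|\psi|\le2\theta$. Define
$$q(x)=\frac\beta2\|z\|^2+\frac12\sum_j\|w_j\|^2,$$
$$r(x)=q(x)-\sum_j\big(y_j-\psi(y_j)\big)-\sum_iA_i(y)\Big[\beta p_i+\big(1-\chi(p_i)\big)\psi(y_i)\Big].$$
The first sum acts on separate blocks, and the second locally has at most one nonzero term. Hence
$$
\|\nabla^2r\|\lesssim1,\qquad |r-q|\le3J,\qquad \|\nabla r-\nabla q\|\lesssim\sqrt M. \tag{13}
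$$

We claim that
$$
\|\nabla r(x)\|<\beta/8\ \Rightarrow\ r(x)\le-10M. \tag{14}
$$
Suppose that some $y_i\le1/4$, and take the first such $i$. There are three cases.

- If $|y_i|>2\theta$, then $\psi(y_i)$ vanishes near $x$. By (12), $\|\nabla_{w_i}r\|\ge1/4-C(\beta+\theta)\ge1/8$. Here $C$ comes from $\nabla A_l$ and does not depend on $\beta$ or $\theta$.
- If $|y_i|\le2\theta$ and $p_i>1/4$, then $A_i=1$ and $\chi(p_i)=0$ near $x$. Thus $\nabla_{w_i}r=\nabla E_{v_i}(w_i)$, which has norm at least $1/4$.
- If $|y_i|\le2\theta$ and $p_i\le1/4$, then again $A_i=1$ near $x$. Thus $\nabla_zr=\beta\nabla E_{u_i}(z)+\chi'(p_i)\psi(y_i)\nabla p_i$, which has norm at least $\beta/4-C\theta\ge\beta/8$.

So the hypothesis of (14) forces $y_j>1/4$ for all $j$. Then $r=\beta\|z\|^2/2+\sum_jE_{v_j}(w_j)$ near $x$, and $\|z\|<1/8$. By (12), $r\le1/128-J/16\le-10M$, as claimed.

By (13) and $\|\nabla q\|^2\asymp q$, we have $\|\nabla r\|^2\lesssim M+|r|$ everywhere. For a large constant $C_3$, we also have $\|\nabla r\|^2\gtrsim r$ whenever $r\ge C_3M$. Define $g$ by $g(0)=0$ and
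$$g'(t)=\begin{cases}0,&t\le-6M,\\ 1,&-3M\le t\le C_3M,\\ t^{-1/2},&t\ge2C_3M,\end{cases}$$
with $g'$ interpolated linearly on the two remaining intervals. Set $f=g\circ r$.

Since $0\le g'\le1$ and $|g''(t)|\lesssim1/(M+|t|)$, the function $f$ is $O(1)$-smooth. Also $f(0)=0$ and $f\ge-6M$. By (14) and the choice of $C_3$,
$$
r(x)\ge-3M\ \Rightarrow\ \|\nabla f(x)\|\gtrsim1. \tag{15}
$$

Let $e$ be a spare coordinate vector. The field $\nabla r+(\beta/8-\|\nabla r\|)_+\,e$ is $O(1)$-Lipschitz and has norm at least $\beta/16$. Its normalization $U$ is therefore $O(1)$-Lipschitz. By (14), $U$ is parallel to $\nabla r$ wherever $g'(r)\ne0$. So $U$ is a frame for $f$.

Finally, $|g(t)-2\sqrt{q(x)}|\lesssim M$ whenever $|t-q(x)|\le3J$. Choose $\sigma\asymp M$ to be at least twice this bound. The oracle returns $2\sqrt{q(x)}\pm\sigma$, with probabilities chosen so that the mean is $f(x)$. Both probabilities lie in $[1/4,3/4]$. Since $\sqrt q$ is $1$-Lipschitz, Lemma 4(a) follows.

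#### A.4.2 Information Bound

By conditioning on its internal randomness, we may take the algorithm to be deterministic. We treat its output as query $N+1$.

Let $r^{(i)}$ be $r$ with $y_j$ replaced by $0$ for all $j\ge i$. This function involves only $u_1,\dots,u_i$ and $v_1,\dots,v_{i-1}$, and it involves $u_i$ only through the term $-\beta A_ip_i$. It satisfies $|r^{(i)}-q|\le3J$, and $r^{(i)}\ge-3M$ for $i\le M$. Furthermore,
$$
p_i\le1/8\ \text{ and }\ |y_j|\le\theta\text{ for all }j\ge i\quad\Rightarrow\quad r=r^{(i)}. \tag{16}
$$

Consider a simulated oracle that starts in stage $i=1$. On each query, it first increases $i$ by one if $p_i>1/8$. It stops if $i=M+1$. Otherwise it answers $2\sqrt q\pm\sigma$ with mean $g(r^{(i)})$.

**The simulation is accurate.** Let $i$ be the stage after the update. The vectors $v_j$ with $j\ge i$ are independent of everything that has happened, including the current query. If the stage has just increased, so is $u_i$. If it has not, then $p_i\le1/8$. By Hoeffding's inequality, the hypothesis of (16) fails at some answered query with probability at most
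$$(N+1)\big(e^{-k/128}+2Je^{-\theta^2k'/2}\big)\le1/4.$$
Here we use $N+1,J\le d^5$, and choose $C_2$ and then $C_1$ large. Outside this event, the real and simulated oracles can be coupled to agree until the simulation stops.

**Each stage is long.** Condition on the history when stage $i$ begins, and on $u_j,v_j$ for $j<i$. Then $u_i$ is still uniform. Let $m=\lfloor c_1k^2\sigma^2\rfloor$ for a small absolute constant $c_1$. Consider the experiment that answers $m$ queries using $r^{(i)}$, without ever changing stage. Let $\mathcal T$ be its transcript, including query $m+1$, and let $P_u$ be the law of $\mathcal T$ when $u_i=u$.

Flipping coordinate $l$ of $u$ changes the mean of an answer by at most $2|a_l|/\sqrt k$, where $a=z/\sqrt{1+\|z\|^2}$. The relative entropy between the two answers is thus at most $6a_l^2/(k\sigma^2)$. Write $u^{\oplus l}$ for the flipped vector. Independence of the coordinates, convexity, the chain rule, and $\|a\|\le1$ give
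$$I(u_i;\mathcal T)\le\sum_lI(u_{i,l};\mathcal T\mid u_{i,-l})\le\mathbb E_u\sum_l\mathrm{KL}(P_u\,\|\,P_{u^{\oplus l}})\le\frac{6m}{k\sigma^2}\le6c_1k.$$
If $u_i$ were independent of $\mathcal T$, some query would have $p_i>1/8$ with probability at most $(m+1)e^{-k/128}\le e^{-k/256}$. By Fano's inequality, the actual probability is at most $256(6c_1k+\log2)/k\le1/8$.

Call a stage *short* if it ends after at most $m$ answers. The expected number of short stages is at most $M/8$. For large $C_1$, we have $N<Mm/2$, so stopping requires at least $M/2$ short stages. By Markov's inequality, this has probability at most $1/4$.

With probability at least $1/2$, the simulation is accurate and does not stop. The output then has $r(\hat x)\ge-3M$ by (16), and (15) proves Lemma 4(b). ∎

#### A.4.3 Rescaling

For a length $b>0$, replace the oracle of Lemma 4 by $2C_1\epsilon b\,F(x/b,\xi)$, with $M=\lfloor\Omega/(2C_1^2\epsilon b)\rfloor$. The new function has smoothness $2C_1^2\epsilon/b$, and its frame is $(C_1/b)$-Lipschitz. It satisfies the scale assumption because $2C_1^2\epsilon\le\kappa\Omega$. Within the budget of Lemma 4(b), the output has gradient norm at least $2\epsilon$ with probability at least $1/2$. Some fixed instance therefore has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$.

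For part 1, take $b=2C_1^2/\kappa$. The smoothness is $\epsilon\kappa\le\mu$, the frame is $\kappa$-Lipschitz, and $M\asymp\kappa\Omega/\epsilon$. Hence $N\gtrsim(\kappa\Omega/\epsilon)^3d^2$.

For part 2, take $b=2C_1^2\epsilon/\mu$ and apply Lemma 4 in dimension $n$. Ignore the other coordinates and use the constant frame formed by the first $n$ coordinate vectors. Now $M\asymp\mu\Omega/\epsilon^2$, and $N\gtrsim(\mu\Omega/\epsilon^2)^3n^2$.

In both cases, the hypotheses of Theorem 2 ensure $M\ge1$ and the dimension condition of Lemma 4. ∎

### A.5 Useful Elementary Results

We use the following standard facts. See Boucheron et al. (2013) for those without a separate citation.

- **Poincaré inequality.** If $V:\mathbb R^d\to\mathbb R^{n'}$ is locally Lipschitz, then $\operatorname{Var}V(Z)\le\mathbb E\|\partial V\|_F^2\le n'\,\mathbb E\|\partial V\|^2$.
- **Gaussian concentration.** For $t\ge0$, $\mathbb Ee^{t\|Z\|}\le e^{t\sqrt d+t^2/2}$ and $\mathbb P(\|Z\|>\sqrt d+t)\le e^{-t^2/2}$.
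- **Hypercontractivity** (Nelson, 1973). The operator $T_tS(z)=\mathbb ES(tz+\sqrt{1-t^2}Z)$ multiplies the degree-$j$ Hermite component by $t^j$, and $T_{1/\sqrt3}$ is a contraction from $L^2$ to $L^4$. Hence $\|T_tS\|_{L^4}\le\sqrt3\,t\|S\|_{L^2}$ if $\mathbb ES(Z)=0$ and $0\le t\le1/2$.
- **Transport inequality** (Talagrand, 1996). Every random vector $w$ can be coupled with $Z$ so that $\mathbb E\|w-Z\|^2\le2\,\mathrm{KL}(w)$.
- **Variational inequality.** For $H\ge0$, $\mathbb EH(\zeta)\le\mathrm{KL}(\zeta)+\log\mathbb Ee^{H(Z)}$.
- **Fano's inequality.** If an event has probability at most $\pi<1$ under the product of the laws of $u$ and $\mathcal T$, then its probability under their joint law is at most $(I(u;\mathcal T)+\log2)/\log(1/\pi)$.

**Lemma 5.** *Let $u:\mathbb R^d\to\mathbb R^{d\times n'}$ be continuously differentiable and $d^{-1/2}$-Lipschitz, with $\|u\|\le1$. Put $D(z)=u(z)^\top z-\operatorname{div}u(z)$. For every random vector $\zeta$,*
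$$\mathbb E\|D(\zeta)\|^2\le40\big(n'+\mathrm{KL}(\zeta)\big),\qquad \mathbb E(\|\zeta\|-\sqrt d)_+^2\le4\big(1+\mathrm{KL}(\zeta)\big).$$

*Proof.* We first show that $\mathbb Ee^{a^\top D(Z)}\le e^{5\|a\|^2}$ for all $a\in\mathbb R^{n'}$. Let $v(z)=u(z)a$. Then $\|v\|\le\|a\|$ and $\|\partial v\|_F\le\|a\|$.

Suppose $\|a\|\le\sqrt d/2$. Then $\|\partial v\|\le1/2$, so $z\mapsto z-v(z)$ is a diffeomorphism. The power series of the logarithm gives $\log\det(I-\partial v)\ge-\operatorname{div}v-\|\partial v\|_F^2$. Changing variables in the Gaussian integral yields
$$1=\mathbb E\Big[e^{Z^\top v-\|v\|^2/2}\det(I-\partial v)\Big]\ge e^{-3\|a\|^2/2}\,\mathbb Ee^{a^\top D(Z)}.$$

Suppose $\|a\|>\sqrt d/2$. Since $\|D(z)\|\le\|z\|+\sqrt d$, Gaussian concentration gives $\mathbb Ee^{a^\top D(Z)}\le e^{2\|a\|\sqrt d+\|a\|^2/2}\le e^{5\|a\|^2}$.

Averaging over $a\sim\mathcal N(0,I_{n'}/20)$ gives $\mathbb Ee^{\|D(Z)\|^2/40}\le2^{n'/2}$. Integrating the Gaussian tail bound gives $\mathbb Ee^{(\|Z\|-\sqrt d)_+^2/4}\le2$. The variational inequality now proves both claims. ∎
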